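# The Exact Query Threshold for Learning Confidence under Bi-Lipschitz Mixing in Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller that receives untrusted predictions of the latent sources of a disturbance can weight each source by a confidence learned online. Under nonlinear mixing, the policy DISC of Li, Liu and Yue learns these weights by calling a non-convex optimization oracle at every step. We ask what is achievable when the controller can only evaluate the mixing function and its inverse. For a bi-Lipschitz bijection of $\mathbb R^k$ with distortion $\kappa>1$, the answer is the factor

$$\alpha(\kappa)=\frac{\kappa^2\csc^2\beta+\sec^2\beta}{(\kappa+1)^2},\qquad \beta=\frac{\pi}{2(\kappa+1)}.$$

With bounded, unrevised predictions, three evaluations per step bring the squared prediction loss within a factor $(1+\delta)\alpha(\kappa)$ of that of the best fixed confidence vector, up to an additive term independent of the horizon. For fully actuated systems a corresponding bound holds for the control regret, up to a window truncation term and with distortion measured in the norm of the control cost. Conversely, a randomized controller that aims at any smaller factor needs $e^{\Omega(k)}$ evaluations, or else loses an additive amount linear in the horizon, for horizons up to $e^{\Omega(k)}$. This holds already on a memoryless system. On an underactuated system, the same obstruction rules out every finite factor. The constant $\alpha(\kappa)$ comes from a sharp Jensen inequality for bi-Lipschitz bijections.

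## 1 Introduction

Disturbances in a control system are often mixtures of sources that differ in how well they can be predicted. Li, Liu and Yue [1] model the disturbance as $f(s_t)$, where $s_t\in\mathbb R^k$ is latent and $f$ is a mixing function. Their controller replaces a prediction $\tilde s_t$ by $\lambda\circ\tilde s_t$, passes it through $f$, and learns the confidence vector $\lambda\in[0,1]^k$ online.

When $f$ is linear, learning $\lambda$ is a convex problem. When $f$ is nonlinear, their policy DISC uses follow-the-perturbed-leader, which globally minimizes a non-convex function of $k$ variables at each step. A learned mixing function, such as an invertible network, does not come with such a minimizer. It can be run forward and backward. This suggests a question: *how close to the best confidence vector can a controller get by evaluating $f$ and $f^{-1}$?*

**Contributions.** We answer this question exactly for bi-Lipschitz bijections. We introduce a policy, PULL, that makes one forward and two inverse evaluations per step. Suppose that the system is fully actuated, the predictions are bounded and unrevised, and $f$ has distortion $\kappa$ in the norm of the control cost. Theorem 4.3 then gives, informally,

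$$\frac{J(\mathrm{PULL})}{J^\star}-1\le(1+\delta)^2\underbrace{\alpha(\kappa)}_{\text{price of nonlinearity}}\min_{\lambda}\Big(\frac{J(\lambda\text{-CON})}{J^\star}-1\Big)+O\Big(\frac{\rho^{2w}}{\delta}+\frac{kw}{\delta^2J^\star}\Big).\tag{1}$$

Here $\lambda$-CON is the policy with fixed confidence $\lambda$, $J^\star$ is the offline optimal cost, $w$ is the prediction window, and $\rho\in(0,1)$.

Theorem 4.1 shows that, over this class of systems, no smaller factor is attainable with subexponentially many evaluations. The bound applies to all controllers, including those that use no confidence vector. At $\alpha(\kappa)$, the required number of evaluations therefore jumps from three per step to exponentially many in $k$. In particular, the oracle in DISC cannot be implemented with polynomially many evaluations.

Full actuation cannot be dropped from (1): Theorem 4.1 also gives an underactuated system on which no finite factor is attainable. The coarser best-of-both-worlds guarantee of [1] does survive. For every stabilizable system with a known bi-Lipschitz mixing function fixing the origin, Theorem 4.4 obtains it without an oracle. When $J^\star=\Omega(T)$, the learning term improves from $O(wk^2/\sqrt T)$ to $O(k/T)$.

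The main difficulty is to find a substitute for the gradient of the non-convex loss. Lemma 1 builds one from two inverse evaluations at finite, prescribed distances. Its proof compares the action of a harmonic oscillator along curves on the two sides of $f$. The map that makes the lemma tight is also the building block of the lower bound.

**Related Work.** The closest works are [1] and the analysis of non-convex follow-the-perturbed-leader [2, 3] on which it relies. Appendix A discusses other work and the origin of the ideas used here.

## 2 Problem Formulation

*Notational conventions.* We write $[T]=\{0,\dots,T-1\}$, $\mathcal I=[0,1]^k$, and $\circ$ for the Hadamard product. The norm $\|\cdot\|$ is Euclidean, $\|z\|_M^2=z^\top Mz$, and $\operatorname{cond}(W)=\|W\|\|W^{-1}\|$. Sequences indexed by $[T]$ are stacked into vectors, and $\mathbf f$ applies $f$ to each term of a sequence.

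### 2.1 Linear Quadratic Control with Latent Perturbations

The dynamics and cost are those of [1]:

$$x_{t+1}=Ax_t+Bu_t+d_t,\qquad d_t=f(s_t),\qquad J=\sum_{t\in[T]}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)+x_T^\top Px_T .$$

The pair $(A,B)$ is known and stabilizable, $Q,R\succ0$, and $P$ is the stabilizing solution of the discrete algebraic Riccati equation. Put

$$Y=(R+B^\top PB)^{-1}B^\top,\qquad K=YPA,\qquad F=A-BK,\qquad H=BY.$$

Fix $C_F$ and $\rho\in(0,1)$ with $\|F^j\|\le C_F\rho^j$ for all $j\ge0$.

At time $t$ the controller knows $d_0,\dots,d_{t-1}$. It receives predictions $\tilde s_{\tau|t}$ for $t\le\tau\le\bar t:=\min\{t+w-1,T-1\}$. The predictions are *unrevised* if $\tilde s_{\tau|t}=\tilde s_\tau$ does not depend on $t$. In that case $\tilde s_\tau$ arrives at time $t(\tau):=\max\{0,\tau-w+1\}$.

Given estimates $\hat d_{\tau|t}$ of the disturbances, the model predictive action is

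$$u_t=-Kx_t-Y\sum_{\tau=t}^{\bar t}(F^\top)^{\tau-t}P\,\hat d_{\tau|t}.\tag{2}$$

The policy $\lambda$-CON uses $\hat d_{\tau|t}=f(\lambda\circ\tilde s_{\tau|t})$.

**Assumption 1.** The state has dimension $k$, and $f:\mathbb R^k\to\mathbb R^k$ is a bijection. For known constants $L,\bar s>0$ and $\kappa_0>1$,

$$\frac{L}{\kappa_0}\|s-s'\|\le\|f(s)-f(s')\|\le L\|s-s'\|,\qquad\|\tilde s_{\tau|t}\|_\infty\le\bar s.$$

The controller accesses $f$ through *queries*, each of which returns $f(z)$ or $f^{-1}(z)$ at a point $z$ of its choice.

This is the assumption of [1], with a quantitative bound on the inverse and no error in the mixing parameter. The sources need not be bounded or independent.

### 2.2 Performance Benchmark

The dynamic regret of a policy is $\mathrm{DR}(\pi)=J(\pi)-J^\star$. Let $G_j=H^{1/2}(F^\top)^jP$. We use the following identity, which holds for every policy of the form (2) and every disturbance sequence (see [4, 5] and Eq. (39) of [1]):

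$$\mathrm{DR}(\pi)=\sum_{t\in[T]}\Big\|\sum_{\tau=t}^{T-1}G_{\tau-t}d_\tau-\sum_{\tau=t}^{\bar t}G_{\tau-t}\hat d_{\tau|t}\Big\|^2.\tag{3}$$

Let $\mathcal G$ be the block upper triangular matrix with blocks $\mathcal G_{t\tau}=G_{\tau-t}$. Let $\mathcal G_w$ keep only the blocks with $\tau-t<w$. If the estimates are unrevised, (3) reads $\mathrm{DR}(\pi)=\|\mathcal Gd-\mathcal G_w\hat d\|^2$.

We therefore study *prediction losses* $\|W(d-\hat d)\|^2$, where $W$ is an invertible $kT\times kT$ matrix. The surrogate minimized by DISC has this form, with block diagonal weights, when predictions are unrevised.

**Definition 2.1.** Let $M\succ0$ have $k\times k$ blocks with $M_{\tau t}=0$ for $|\tau-t|\ge w$. The function $f$ has *distortion at most $\kappa$ for $(W,M)$* if, for all sequences $z,z'$,

$$\kappa^{-1}\|z-z'\|_M\le\|W(\mathbf f(z)-\mathbf f(z'))\|\le\|z-z'\|_M.$$

We write $D=\bar s\,\lambda_{\min}(M)^{-1/2}\max_t\sum_\tau\|M_{\tau t}\|$.

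One can always take $M=L^2\|W\|^2I$. This gives $\kappa=\kappa_0\operatorname{cond}(W)$ and $D=\bar sL\|W\|$. Other choices of $M$ remove the linear part of $f$ from the distortion (Section 4.3).

## 3 Pull-Back Confident Policy

### 3.1 Warm-Up: Regression in the Latent Space

Take $W=I$. One inverse query recovers $s_t$ from $d_t$. The controller can then run online least squares on the convex loss $\|\lambda\circ\tilde s_t-s_t\|^2$. Converting to the true loss and back costs a factor $\kappa^2$, where $\kappa=\kappa_0$. The optimal factor is smaller:

| $\kappa$ | 1.1 | 1.5 | 2 | 5 |
|---|---|---|---|---|
| $\kappa^2$ | 1.21 | 2.25 | 4 | 25 |
| $\alpha(\kappa)$ | 1.015 | 1.286 | $52/27$ | 10.40 |

As $\kappa\to\infty$, $\alpha(\kappa)\sim4\kappa^2/\pi^2$. As $\kappa\downarrow1$, the price is of second order:

$$\alpha(\kappa)=1+\Big(\frac12+\frac\pi4\Big)^2(\kappa-1)^2+O\big((\kappa-1)^3\big).$$

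### 3.2 Pull-Back Confidence Policy (PULL)

For $\kappa>1$, set

$$\beta=\frac{\pi}{2(\kappa+1)},\quad S=\sin\beta,\quad C=\cos\beta,\quad N=\kappa C^2-S^2,\quad Z=\kappa^2C^2+S^2.\tag{4}$$

Then $\kappa\beta=\pi/2-\beta$, and $N>0$ because $\beta<\pi/4$. Expanding $N^2$ gives

$$1-\frac{N^2}{Z}=\frac{(\kappa+1)^2S^2C^2}{Z}=\frac1{\alpha(\kappa)}.\tag{5}$$

Given a latent point $z$ and a disturbance $d$, let $r=d-f(z)$. We move from $f(z)$ toward $d$ and away from $d$, and pull both points back through $f$:

$$g_+=f^{-1}\Big(f(z)+\frac{\kappa CN}{Z}r\Big)-z,\qquad g_-=f^{-1}\Big(f(z)-\frac{SN}{Z}r\Big)-z,$$

$$g(z,d)=\frac{(\kappa+1)SC}{\kappa N}\,(Cg_+-Sg_-).\tag{6}$$

This formula involves no norm. Applied to $\mathbf f$, it can therefore be computed one time step at a time, whatever $W$ and $M$ are.

**Lemma 1** (Pull-Back Inequality). *Let $f$ be a bijection between finite-dimensional inner product spaces with $\kappa^{-1}\|z-z'\|\le\|f(z)-f(z')\|\le\|z-z'\|$ for all $z,z'$. Then for all $z,z',d$, the vector $g=g(z,d)$ satisfies*

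$$\frac{\|f(z)-d\|^2}{\alpha(\kappa)}\le\|f(z')-d\|^2+2\langle g,z'-z\rangle,\qquad\|g\|^2\le\frac{\|f(z)-d\|^2}{\alpha(\kappa)}.$$

The proof is in Appendix B.2. The lemma lets us run projected gradient steps with $-g$ in the role of the gradient.

> **Algorithm 1: PULL** (unrevised predictions)
>
> **Input:** $\kappa$, $M$ and $\delta\in(0,1]$. Set $\eta=\delta/(8wD^2)$ and $\lambda_0=\frac12\mathbf 1$.
>
> **for** $t=0,\dots,T-1$ **do**
> 1. For each newly arrived $\tilde s_\tau$, set $z_\tau=\lambda_t\circ\tilde s_\tau$ and $\hat d_\tau=f(z_\tau)$.
> 2. Take the action (2) with $\hat d_{\tau|t}=\hat d_\tau$. Observe $d_t$ and compute $g_t=g(z_t,d_t)$.
> 3. Set $v_t=\sum_{\tau:|\tau-t|<w}\tilde s_\tau\circ(M_{\tau t}g_t)$ and $\lambda_{t+1}=\mathrm{Proj}_{\mathcal I}(\lambda_t+\eta v_t)$.

Every prediction used in step 3 has arrived by time $t$. The policy is deterministic and makes $3T$ queries in total.

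## 4 Main Results

### 4.1 A Query Lower Bound

For even $k$, consider two systems with $A=0$, $Q=I$, $R=I$ and $x_0=0$:

- **System (a)** has $B=I_k$.
- **System (b)** has $B=(0,\ I_{k/2})^\top$, so only the last $k/2$ coordinates are actuated.

**Theorem 4.1** (Exponential Cost below the Threshold). *Fix $\kappa>1$ and $1\le\alpha'<\alpha(\kappa)$. There is $\gamma>0$ such that the following holds for all sufficiently large even $k$, all $w\ge1$ and all $T\le e^{\gamma k}$.*

*Let $\pi$ be any randomized policy for System (a) or (b) that makes at most $e^{\gamma k}$ queries. It may see all predictions in advance. There exist*

- *a mixing function satisfying Assumption 1 with $\kappa_0=\kappa$, $L\le2$ and $f(0)=0$, and*
- *fixed sequences of sources and unrevised predictions, each of norm at most one,*

*such that $J^\star\le T$ and, with probability at least $1-e^{-\gamma k}$,*

$$\text{on (a):}\qquad\mathrm{DR}(\pi)\ge\alpha'\min_{\lambda\in\mathcal I}\mathrm{DR}(\lambda\text{-CON})+\gamma T,$$

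$$\text{on (b):}\qquad\mathrm{DR}(\pi)\ge\gamma T,\quad\text{while}\quad\min_{\lambda\in\mathcal I}\mathrm{DR}(\lambda\text{-CON})=0.$$

The proof is in Appendix C. The obstruction is computational. On System (a), follow-the-perturbed-leader with an optimization oracle attains factor one with expected additive regret $\mathrm{poly}(k)\sqrt T$ [3].

### 4.2 Attaining the Threshold

**Theorem 4.2** (PULL for the Prediction Loss). *Suppose Assumption 1 holds, the predictions are unrevised, and $f$ has distortion at most $\kappa>1$ for $(W,M)$. For all sources and predictions, PULL satisfies*

$$\|W(d-\hat d)\|^2\le(1+\delta)\,\alpha(\kappa)\Big[\min_{\lambda\in\mathcal I}\big\|W\big(d-\mathbf f(\lambda\circ\tilde s)\big)\big\|^2+\frac{2kwD^2}{\delta}\Big].$$

The proof is in Appendix D. On System (a), the dynamic regret equals this loss with $W=I/\sqrt2$. Taking $M=L^2I/2$ gives distortion $\kappa_0$. Theorems 4.1 and 4.2 therefore meet at the same constant.

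That constant has a geometric meaning.

**Corollary 4.1** (Sharp Jensen Inequality). *Let $f$ be as in Lemma 1. For every square-integrable random vector $X$ and every point $d$,*

$$\|f(\mathbb EX)-d\|^2\le\alpha(\kappa)\,\mathbb E\|f(X)-d\|^2.$$

*For every $\kappa>1$, the constant is attained in the plane by a two-valued $X$.*

The inequality follows by averaging Lemma 1 with $z=\mathbb EX$ and $z'=X$. Appendix B.3 gives the extremal example.

### 4.3 Fully Actuated Systems

If $B$ has rank $k$, then $G_0$ is invertible, and hence so is $\mathcal G_w$.

**Theorem 4.3** (PULL for the Control Cost). *Suppose Assumption 1 holds, $B$ has rank $k$, the predictions are unrevised, and $f$ has distortion at most $\kappa>1$ for $(\mathcal G_w,M)$. Then*

$$\mathrm{DR}(\mathrm{PULL})\le(1+\delta)^2\alpha(\kappa)\Big[\min_{\lambda\in\mathcal I}\mathrm{DR}(\lambda\text{-CON})+\frac{8\Delta^2}{\delta}+\frac{4kwD^2}{\delta^2}\Big],$$

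*where $\Delta^2=\|(\mathcal G-\mathcal G_w)d\|^2=O(\rho^{2w}J^\star)$. The hidden constant depends only on the system.*

The proof is in Appendix E. The inverse of $\mathcal G$ is block bidiagonal with fixed blocks. So once $w$ exceeds a constant depending on the system, $\operatorname{cond}(\mathcal G_w)$ is bounded uniformly in $T$. With the default choice of $M$, so are $\kappa$ and $D$.

The factor tends to one as the mixing becomes linear. Suppose that $f(s)-\theta s$ is $\iota$-Lipschitz for a known invertible matrix $\theta$, and that

$$0<q:=\iota\|\theta^{-1}\|\operatorname{cond}(\mathcal G_w)<1.$$

Put $\Theta=I_T\otimes\theta$ and $M=(1+q)^2\Theta^\top\mathcal G_w^\top\mathcal G_w\Theta$. This $M$ has the required band structure. The triangle inequality gives distortion at most $(1+q)/(1-q)$, so the factor is $1+O(q^2)$.

### 4.4 General Systems

Now let the predictions be revised and the system be merely stabilizable. For each lead time $j\in\{0,\dots,w-1\}$, run a separate copy of the learning steps of Algorithm 1 on the stream $(\tilde s_{t+j|t})_t$. Copy $j$ uses window $j+1$, $M=L^2I$, $\kappa=\kappa_0$ and $\delta=1$. It supplies the estimate $\hat d_{t+j|t}$ in (2). Call this policy PULL$^+$. It makes at most $3wT$ queries.

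Define the component-wise errors

$$\bar\varepsilon(i)=\sum_{t\in[T]}\sum_{\tau=t}^{\bar t}\rho^{\tau-t}\big(s_\tau(i)-\tilde s_{\tau|t}(i)\big)^2.$$

These are the errors of [1] for the decay rate $\rho_F=\sqrt\rho$.

**Theorem 4.4** (Best of Both Worlds without an Oracle). *Suppose Assumption 1 holds, $f(0)=0$ and $J^\star>0$. Then*

$$\frac{J(\mathrm{PULL}^+)}{J^\star}\le1+O\Big(\sum_{i=1}^k\frac{\bar\varepsilon(i)}{J^\star+\bar\varepsilon(i)}\Big)+O(\rho^{2w})+O\Big(\frac{k\bar s^2}{J^\star}\Big).$$

*The hidden constants depend only on the system, $L$ and $\kappa_0$.*

The proof is in Appendix E. Unlike Theorem 4.3 of [1], this bound is deterministic and needs no assumption on how quickly $\lambda_t$ moves. It does not use the sharp value of $\alpha$.

## 5 Concluding Remarks

Under bi-Lipschitz mixing, the oracle in DISC is worth exactly a factor $\alpha(\kappa)$ in the worst-case prediction loss. A policy with three queries per step attains this factor, and subexponentially many further queries do not improve it.

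**Limitations and Future Directions.** The lower bound concerns black-box access, so it does not rule out better algorithms for particular architectures of $f$. The threshold is a worst case over systems, attained at $A=0$, and an individual system may allow a smaller factor. The proof of Lemma 1 uses surjectivity and exact inverse queries. We leave open the thresholds for non-surjective mixing and for forward queries alone.

## A Related Work

**Control with Untrusted Predictions.** A scalar confidence for linear quadratic control was introduced in [5] and made component-wise in [1]. Li [6] treats nonlinear constrained systems. He learns a scalar confidence by delayed gradient steps on a convex upper bound expressed through parameter errors, an approach close to that of Section 3.1. These works do not study the query complexity of competing with the best confidence vector.

**Online Non-Convex Learning.** The guarantees of [2, 3] and their recent refinement [7] assume an offline optimization oracle. Results on hidden convexity [8, 9] avoid the oracle, but they require a fixed reparametrization that maps the decision set onto a convex set. Here the map $\lambda\mapsto f(\lambda\circ\tilde s_t)$ changes with $t$, and its image is generally not convex.

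Regret against a multiple of the optimum goes back to [10]. The reduction from an approximate first-order inequality to online linear optimization is developed in [11, 12]. Appendix D uses this reduction, together with the self-bounding argument of [13]. What is new is the inequality of Lemma 1 and the optimality of its constant.

**Inverse-Based Updates.** Replacing a gradient by a pulled-back displacement is the idea of target propagation [14], which has been analyzed locally as a Gauss–Newton method [15]. Formula (6) is a two-sided variant whose step lengths are chosen to give a global guarantee.

**Lower Bounds and Geometry.** Hiding a direction by concentration of measure is a classical technique [16]. Turning a gap example into an oracle lower bound follows the pattern of [17]. Deforming a map slowly in the logarithm of the radius is the device behind John's spiral [18]. The sectors of our extremal map were suggested by Michell's optimal trusses [19], where the constant $\frac12+\frac\pi4$ also occurs. We know of no earlier statement of Corollary 4.1.

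## B Useful Lemmas

### B.1 A Variational Formula

Fix lengths $\ell_1,\ell_2>0$. For a Lipschitz curve $y$ on $[0,\ell_1+\ell_2]$ with values in an inner product space, define

$$\mathcal A_\omega(y)=\int_0^{\ell_1+\ell_2}\|\dot y\|^2-\omega^2\int_0^{\ell_1}\|y\|^2.$$

**Lemma 2.** *Suppose $\varphi:=\omega\ell_1\in(0,\pi/2]$. The minimum of $\mathcal A_\omega$ over curves from $x$ to $x'$ is attained and equals*

$$\mathcal V_\omega(x,x')=\frac{(\cos\varphi-\omega\ell_2\sin\varphi)\|x\|^2-2\langle x,x'\rangle+\cos\varphi\,\|x'\|^2}{\omega^{-1}\sin\varphi+\ell_2\cos\varphi}.$$

*Proof.* Let $A_0>0$ be the denominator, and let $A_1=\cos\varphi-\omega\ell_2\sin\varphi$. Consider the $C^1$ solution of $\ddot y=-\omega^2\mathbf 1_{[0,\ell_1]}\,y$ that starts at $x$ with velocity $v$. It ends at $A_1x+A_0v$, with velocity $v\cos\varphi-\omega x\sin\varphi$.

Choose $v=(x'-A_1x)/A_0$. The curve then ends at $x'$. Since $A_1\cos\varphi+A_0\,\omega\sin\varphi=1$, its final velocity is $(x'\cos\varphi-x)/A_0$. Integration by parts gives

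$$\mathcal A_\omega(y)=\big[\langle y,\dot y\rangle\big]_0^{\ell_1+\ell_2}=\mathcal V_\omega(x,x').$$

Any other curve with the same endpoints is $y+y_1$, where $y_1$ vanishes at both ends. The cross term vanishes, so $\mathcal A_\omega(y+y_1)=\mathcal A_\omega(y)+\mathcal A_\omega(y_1)$. Wirtinger's inequality with one fixed end gives

$$\int_0^{\ell_1}\|y_1\|^2\le(2\ell_1/\pi)^2\int_0^{\ell_1}\|\dot y_1\|^2.$$

Since $\varphi\le\pi/2$, it follows that $\mathcal A_\omega(y_1)\ge0$. ∎

### B.2 Proof of Lemma 1

Translate so that $z=0$ and $f(0)=0$. Then $d=r$. Write

$$b=z',\qquad a=f(b),\qquad m_+=\frac{\kappa CN}{Z}r,\qquad m_-=-\frac{SN}{Z}r,\qquad\Lambda=\frac{\kappa}{(\kappa+1)SC}.$$

Thus $g_\pm=f^{-1}(m_\pm)$ and $g=(Cg_+-Sg_-)/(\Lambda N)$.

**Step 1: Pulling a Curve Back.** Take $\ell_1=\kappa\beta$ and $\ell_2=S/C$. Let $y$ minimize $\mathcal A_{1/\kappa}$ among curves from $m_+$ to $a$. The curve $\tilde y=f^{-1}\circ y$ runs from $g_+$ to $b$. It satisfies $\|\tilde y\|\ge\|y\|$, and its speed is at most $\kappa$ times that of $y$. Hence

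$$\mathcal V_1(g_+,b)\le\mathcal A_1(\tilde y)\le\kappa^2\mathcal A_{1/\kappa}(y)=\kappa^2\mathcal V_{1/\kappa}(m_+,a).$$

On the left, $\varphi=\pi/2-\beta$. The coefficient of $\|g_+\|^2$ is zero and the denominator is $1/C$. On the right, $\varphi=\beta$. The coefficient of $\|m_+\|^2$ is $N/(\kappa C)$ and the denominator is $(\kappa+1)S$. Therefore

$$SC\|b\|^2-2C\langle g_+,b\rangle\le\Lambda\big[N\|m_+\|^2-2\kappa C\langle m_+,a\rangle+\kappa C^2\|a\|^2\big].\tag{7}$$

**Step 2: Pushing a Curve Forward.** Now take $\ell_1=\beta$ and $\ell_2=C/S$. Let $\tilde y$ minimize $\mathcal A_1$ among curves from $g_-$ to $b$. The curve $y=f\circ\tilde y$ runs from $m_-$ to $a$. It satisfies $\kappa\|y\|\ge\|\tilde y\|$, and its speed is at most that of $\tilde y$. Hence

$$\mathcal V_1(g_-,b)=\mathcal A_1(\tilde y)\ge\mathcal A_\kappa(y)\ge\mathcal V_\kappa(m_-,a).$$

On the left, $\varphi=\beta$. The coefficient of $\|g_-\|^2$ is zero and the denominator is $1/S$. On the right, $\varphi=\pi/2-\beta$. The coefficient of $\|m_-\|^2$ is $-N/S$ and the denominator is $(\kappa+1)C/\kappa$. Therefore

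$$SC\|b\|^2-2S\langle g_-,b\rangle\ge\Lambda\big[-N\|m_-\|^2-2S\langle m_-,a\rangle+S^2\|a\|^2\big].\tag{8}$$

**Step 3: Cancellation.** Subtracting (8) from (7) eliminates $\|b\|^2$. We have

$$\kappa Cm_+-Sm_-=Nr,\qquad\|m_+\|^2+\|m_-\|^2=\frac{N^2}{Z}\|r\|^2.$$

Dividing by $\Lambda N$ and using (5) gives

$$-2\langle g,b\rangle\le\frac{N^2}{Z}\|r\|^2-2\langle r,a\rangle+\|a\|^2=\|a-r\|^2-\frac{\|r\|^2}{\alpha(\kappa)}.$$

This is the first claim.

For the second, $\|g_\pm\|\le\kappa\|m_\pm\|$. The Cauchy–Schwarz inequality gives $\kappa C^2+S^2\le\sqrt Z$. So

$$\|g\|\le(\kappa+1)SC\,\frac{\kappa C^2+S^2}{Z}\|r\|\le\frac{(\kappa+1)SC}{\sqrt Z}\|r\|=\frac{\|r\|}{\sqrt{\alpha(\kappa)}}.\qquad∎$$

### B.3 The Extremal Planar Map

For $\mu\ge1$, let $\beta=\pi/(2(\mu+1))$. On the closed upper half-plane $\mathbb H\subset\mathbb C$, define

$$\Psi_\mu(xe^{\mathrm i\phi})=x\cdot\begin{cases}e^{\mathrm i\phi/\mu},&0\le\phi\le\mu\beta,\\[2pt] e^{\mathrm i\beta}\big(\cos(\phi-\mu\beta)+\frac{\mathrm i}{\mu}\sin(\phi-\mu\beta)\big),&\mu\beta\le\phi\le\pi-\beta,\\[2pt] \frac1\mu e^{\mathrm i(\pi-\mu(\pi-\phi))},&\pi-\beta\le\phi\le\pi,\end{cases}$$

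where $x\ge0$. Call a map *$\mu$-admissible* if it multiplies every distance by a factor in $[1/\mu,1]$.

**Lemma 3.** *The map $\Psi_\mu$ is a $\mu$-admissible bijection of $\mathbb H$. It maps the real axis onto itself and fixes $[0,\infty)$ pointwise, and $\Psi_1$ is the identity. For each $\nu>1$ there is a constant $c_\nu$ such that*

$$|\Psi_\mu(p)-\Psi_{\mu'}(p)|\le c_\nu|p|\,|\mu-\mu'|\qquad\text{for }\mu,\mu'\in[1,\nu].$$

*With $S,C,N,Z$ as in (4) for $\kappa=\nu$,*

$$\Psi_\nu(\mathrm i)=\frac{N+\mathrm i(\nu+1)SC}{\nu},\qquad\Big|\frac{\nu N}{Z}\Psi_\nu(\mathrm i)-1\Big|^2=\frac1{\alpha(\nu)}.\tag{9}$$

*Proof.* Since $\mu\beta=\pi/2-\beta$, the middle sector is a right angle and the formulas agree on the common rays. The argument of the image increases strictly from $0$ to $\pi$, so $\Psi_\mu$ is a homeomorphism of $\mathbb H$.

In the first sector, the radial and tangential stretches are $1$ and $1/\mu$. In the third, they are $1/\mu$ and $1$. In the second, the map is linear with singular values $1$ and $1/\mu$. Since $\mathbb H$ is convex, integrating along segments gives the Lipschitz bounds for $\Psi_\mu$ and its inverse.

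For fixed $p$, the value $\Psi_\mu(p)$ is continuous and piecewise smooth in $\mu\in[1,\nu]$, with derivative $O(|p|)$. This gives $c_\nu$.

The point $\mathrm i$ lies in the middle sector, with $\phi-\nu\beta=\beta$. So $\Psi_\nu(\mathrm i)=(C+\mathrm iS)(C+\mathrm iS/\nu)$, which is the first formula in (9). Its squared modulus is $Z/\nu^2$, and the second formula follows from (5). ∎

*Sharpness in Corollary 4.1.* Extend $\Psi_\kappa$ to $\mathbb C$ by reflection in the real axis. Let $X=\pm\mathrm i\kappa N/Z$ with equal probabilities, and let $d=1$. The left side of the corollary is $1$. By (9), so is the right side.

### B.4 Two Bounds on the Disturbance

Along the offline optimal trajectory, $d_t=x_{t+1}-Ax_t-Bu_t$. Since $P\succeq Q\succ0$ and $R\succ0$, this gives the first bound below. The second follows from it, because $\|\mathcal G-\mathcal G_w\|\le\sum_{j\ge w}\|G_j\|=O(\rho^w)$:

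$$\|d\|^2=O(J^\star),\qquad\Delta^2=O(\rho^{2w}J^\star).\tag{10}$$

## C Proof of Theorem 4.1

By continuity, choose $\nu\in(1,\kappa)$ with $\alpha(\nu)>\alpha'$. In this section, $S,C,N,Z$ are evaluated at $\nu$. Choose $\zeta>0$ so small that $\zeta':=c_\nu(\nu-1)\zeta$ satisfies

$$L:=1+\zeta'\le2,\qquad L/\kappa\le1/\nu-\zeta'.$$

A small constant $\varrho>0$ will be fixed in Step 2. None of these constants depends on $k$.

**Step 1: A Hidden Copy of the Planar Map.** Let $e\in\mathbb R^k$ be a unit vector. Let $h$ be either a unit vector orthogonal to $e$, or zero. Define

$$p(z)=\langle e,z\rangle+\mathrm i\big(\langle h,z\rangle-\varrho^2\big)_+,\qquad E(y+\mathrm iy')=ye+y'h,$$

$$\Phi_\mu(z)=z+E\big(\Psi_\mu(p(z))-p(z)\big).$$

The function $p$ is 1-Lipschitz, and $|p(z)|\le\|z\|$.

On the half-space $\{\langle h,z\rangle\ge\varrho^2\}$, the map $\Phi_\mu$ is a translate of $\Psi_\mu$ in the plane of $e$ and $h$, and the identity in the other directions. On the half-space $\{\langle h,z\rangle\le\varrho^2\}$, it applies $\Psi_\mu|_{\mathbb R}$ to the $e$-coordinate and changes nothing else. Each half-space is mapped onto itself. Splitting segments at the common hyperplane shows that $\Phi_\mu$ is a $\mu$-admissible bijection. For $h=0$, only the second description is needed.

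We now switch the map off at small and large scales. Let $\chi(z)$ be the value of

$$\zeta\min\Big\{\log\frac{|p(z)|}{\varrho^2},\ \log\frac1{4\|z\|}\Big\}$$

clipped to $[0,1]$, with $\chi(z)=0$ when $p(z)=0$. Put

$$\mu(z)=1+(\nu-1)\chi(z),\qquad\phi_{e,h}(z)=\Phi_{\mu(z)}(z).$$

**Lemma 4.** *The map $\phi_{e,h}$ is a bijection of $\mathbb R^k$ that multiplies every distance by a factor in $[L/\kappa,L]$. It has the following properties.*

1. *It fixes $z$ if $\|z\|\ge1/4$ or $|p(z)|\le\varrho^2$. It also fixes $\varrho e$.*
2. *It agrees with $\phi_{e,0}$ at every $z$ with $\langle h,z\rangle\le\varrho^2$.*
3. *If $h\ne0$ and $\vartheta>0$ is fixed, then for all sufficiently small $\varrho$,*
$$\phi_{e,h}\big((\varrho^2+\vartheta\varrho)h\big)=\varrho^2h+\vartheta\varrho\,E\Psi_\nu(\mathrm i).$$

*Proof.* Take $z,z'$ with $|p(z')|\le|p(z)|$, and write

$$\phi_{e,h}(z)-\phi_{e,h}(z')=\big[\Phi_{\mu(z)}(z)-\Phi_{\mu(z)}(z')\big]+\big[\Phi_{\mu(z)}(z')-\Phi_{\mu(z')}(z')\big].$$

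The first bracket has norm between $\|z-z'\|/\nu$ and $\|z-z'\|$. The second is zero if $p(z')=0$.

Otherwise, each of $|p(z)|$, $\|z\|$ and $\|z'\|$ is at least $|p(z')|>0$. Hence $|\chi(z)-\chi(z')|\le\zeta\|z-z'\|/|p(z')|$. By Lemma 3, the second bracket has norm at most $\zeta'\|z-z'\|$. This proves the distance bounds.

The image of $\phi_{e,h}$ is closed by the lower bound and open by invariance of domain. So the map is onto.

Properties 1 and 2 follow from the definitions. At the point in property 3, $p=\mathrm i\vartheta\varrho$, and both logarithms tend to infinity as $\varrho\to0$. So $\chi=1$ there for small $\varrho$. ∎

**Step 2: The Random Instance.** Let $l=k/2$, and split $\mathbb R^k=\mathbb R^l\times\mathbb R^l$. Fix predictions

$$\tilde s_0,\dots,\tilde s_{T-1}\in\{\pm l^{-1/2}\}^l\times\{0\}$$

whose pairwise inner products are at most $1/2$. They exist for $T\le e^{l/16}$, because a random pair violates this condition with probability at most $e^{-l/8}$. Put $o_t=\tilde s_t/2$. The open balls $\mathcal B_t$ with centers $o_t$ and radius $1/4$ are disjoint and do not contain the origin.

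Draw the following independently and uniformly:

$$\xi\in\{\pm1\}^k,\qquad e_0,\dots,e_{T-1}\in\{0\}\times\{\pm l^{-1/2}\}^l.$$

Let $h_t=\xi\circ\tilde s_t$, which is a unit vector orthogonal to $e_t$. Define

$$f(z)=o_t+\phi_{e_t,h_t}(z-o_t)\quad\text{on }\mathcal B_t,\qquad f(z)=z\quad\text{outside these balls}.$$

By Lemma 4, $f$ is a bijection that maps each ball onto itself. Splitting segments at the boundaries of the balls, for both $f$ and $f^{-1}$, shows that Assumption 1 holds with $\kappa_0=\kappa$. Also $f(0)=0$.

Set $s_t=o_t+\varrho e_t$. Then $d_t=s_t$ by property 1.

In both systems $P=I$ and $K=F=0$. Put $\Pi=BB^\top$. Completing the square in the cost $\|u_t\|^2+\|Bu_t+d_t\|^2$ of each step gives, for every policy,

$$\mathrm{DR}(\pi)=\frac12\sum_t\|\Pi d_t+2Bu_t\|^2,\qquad J^\star\le\sum_t\|d_t\|^2\le T.\tag{11}$$

For $\lambda$-CON, $2Bu_t=-\Pi f(\lambda\circ\tilde s_t)$.

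Consider $\lambda^\star=\frac12\mathbf 1+(\varrho^2+\vartheta\varrho)\xi$, which lies in $\mathcal I$ for small $\varrho$. We have $\lambda^\star\circ\tilde s_t=o_t+(\varrho^2+\vartheta\varrho)h_t$, so property 3 applies.

- On System (a), take $\vartheta=\nu N/Z$. By (9),
$$\mathrm{DR}(\lambda^\star\text{-CON})\le\tfrac12T\varrho^2\big(\varrho+\alpha(\nu)^{-1/2}\big)^2.\tag{12}$$
- On System (b), take $\vartheta=\nu/N$. Then $\Pi f(\lambda^\star\circ\tilde s_t)=\varrho e_t=\Pi d_t$, so $\mathrm{DR}(\lambda^\star\text{-CON})=0$.

Fix $\varrho$ small enough for the statements above, and such that

$$1-\varrho^4>\alpha'\big(\varrho+\alpha(\nu)^{-1/2}\big)^2.\tag{13}$$

**Step 3: A Run without the Secret.** Let $f_t$ be the bijection that uses $\phi_{e_j,0}$ on the balls $\mathcal B_j$ with $j<t$ and is the identity elsewhere. In the *ideal run*, the policy faces the same disturbances, but queries made at time $t$ are answered using $f_t$ or $f_t^{-1}$. Up to and including the choice of $u_t$, this run depends only on the policy's randomness and on $e_0,\dots,e_{t-1}$. It never depends on $\xi$.

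The *probe* of a forward query is its argument. The probe of an inverse query is its answer. A probe $z$ made at time $t$ is *bad* if $z\in\mathcal B_j$ for some $j$, and either

$$\langle h_j,z-o_j\rangle>\varrho^2,\qquad\text{or}\qquad j\ge t\ \text{ and }\ |\langle e_j,z-o_j\rangle|>\varrho^2.$$

If $z$ is not bad, properties 1 and 2 give $f(z)=f_t(z)$. Both maps are bijections, so the query has the same answer under $f$, whether it is forward or inverse. Hence the real and ideal runs coincide whenever the ideal run has no bad probe.

For a fixed vector $v$ with $\|v\|\le1$, Hoeffding's inequality gives

$$\Pr\big(|\langle h_j,v\rangle|>\varrho^2\big)\le2e^{-l\varrho^4/2},\qquad\Pr\big(|\langle e_j,v\rangle|>\varrho^2\big)\le2e^{-l\varrho^4/2}.$$

A probe lies in at most one ball. Given the ideal run so far, $\xi$ and the $e_j$ with $j\ge t$ are still uniform. So each probe is bad with probability at most $4e^{-l\varrho^4/2}$.

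**Step 4: The Cost of the Policy.** Let $y_t$ be the projection of $-2Bu_t$ onto the last $l$ coordinates. In the ideal run, $y_t$ is independent of $e_t$. Except with probability $2e^{-l\varrho^4/2}$, therefore, $|\langle e_t,y_t\rangle|\le\varrho^2\|y_t\|$. In that case

$$\|\Pi d_t+2Bu_t\|^2\ge\|\varrho e_t-y_t\|^2\ge\varrho^2-2\varrho^3\|y_t\|+\|y_t\|^2\ge\varrho^2(1-\varrho^4).$$

Take a union bound over all queries and all time steps. By (11), the real run satisfies

$$\mathrm{DR}(\pi)\ge\tfrac12T\varrho^2(1-\varrho^4)\tag{14}$$

except with probability at most $6e^{\gamma k-k\varrho^4/4}$.

Choose $\gamma<\varrho^4/8$. For large $k$, this probability is at most $e^{-\gamma k}$, and the requirement $T\le e^{l/16}$ holds. Decreasing $\gamma$ if necessary, (12)–(14) give the conclusions on both systems.

Finally, by averaging, some fixed value of $(\xi,e_0,\dots,e_{T-1})$ has failure probability at most $e^{-\gamma k}$ over the policy's randomness alone. ∎

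## D Proof of Theorem 4.2

Fix $\lambda\in\mathcal I$. Write $\alpha=\alpha(\kappa)$ and

$$\mathcal L=\|W(d-\hat d)\|^2,\qquad\mathcal L(\lambda)=\big\|W\big(d-\mathbf f(\lambda\circ\tilde s)\big)\big\|^2.$$

**Step 1: Linearization.** Apply Lemma 1 to $\mathbf f$, with the norm $\|\cdot\|_M$ on its domain and $\|W\cdot\|$ on its range. The direction (6) for $\mathbf f$ is the stacked vector $g=(g_t)$ computed by PULL. Therefore

$$\mathcal L/\alpha\le\mathcal L(\lambda)+2g^\top M(\lambda\circ\tilde s-z),\qquad\|g\|_M^2\le\mathcal L/\alpha.\tag{15}$$

Put $v_{\tau t}=\tilde s_\tau\circ(M_{\tau t}g_t)$ and $\Gamma_t=\sum_\tau\|v_{\tau t}\|$. Then $v_t=\sum_\tau v_{\tau t}$ and $\|v_t\|\le\Gamma_t$. By the definition of $D$,

$$\sum_t\Gamma_t^2\le D^2\|g\|_M^2\le D^2\mathcal L/\alpha.$$

Since $z_\tau=\lambda_{t(\tau)}\circ\tilde s_\tau$,

$$g^\top M(\lambda\circ\tilde s-z)=\sum_t\langle v_t,\lambda-\lambda_t\rangle+\sum_{t,\tau}\langle v_{\tau t},\lambda_t-\lambda_{t(\tau)}\rangle.\tag{16}$$

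**Step 2: Online Learning with Delay.** Projection is non-expansive, so

$$2\eta\langle v_t,\lambda-\lambda_t\rangle\le\|\lambda_t-\lambda\|^2-\|\lambda_{t+1}-\lambda\|^2+\eta^2\Gamma_t^2.$$

Also $\|\lambda_0-\lambda\|^2\le k/4$. The first sum in (16) is thus at most $k/(8\eta)+\frac\eta2\sum_t\Gamma_t^2$.

If $v_{\tau t}\ne0$, then $|\tau-t|<w$, which implies $t-2w+2\le t(\tau)\le t$. With $\Gamma_t=0$ for $t<0$, the second sum is at most

$$\eta\sum_t\Gamma_t\sum_{j=1}^{2w-2}\Gamma_{t-j}\le\eta(2w-2)\sum_t\Gamma_t^2.$$

**Step 3: Absorbing the Loss.** Substituting both bounds into (15) gives

$$\frac{\mathcal L}{\alpha}\le\mathcal L(\lambda)+\frac{k}{4\eta}+4\eta wD^2\frac{\mathcal L}{\alpha}=\mathcal L(\lambda)+\frac{2kwD^2}{\delta}+\frac\delta2\cdot\frac{\mathcal L}{\alpha}.$$

The theorem follows because $(1-\delta/2)^{-1}\le1+\delta$ for $\delta\le1$. ∎

## E Proofs of Theorems 4.3 and 4.4

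*Proof of Theorem 4.3.* For any unrevised estimates $\hat d$, identity (3) and the triangle inequality give

$$\Big|\sqrt{\mathrm{DR}}-\|\mathcal G_w(d-\hat d)\|\Big|\le\Delta.$$

Apply this to PULL and to $\lambda$-CON, and use Theorem 4.2 with $W=\mathcal G_w$. Since $\alpha(\kappa)\ge1$,

$$\sqrt{\mathrm{DR}(\mathrm{PULL})}\le\sqrt{(1+\delta)\alpha(\kappa)}\,\Big(\sqrt{\mathrm{DR}(\lambda\text{-CON})}+2\Delta+D\sqrt{2kw/\delta}\Big).$$

Square both sides, using

$$(x+y+y')^2\le(1+\delta)\big(x^2+2y^2/\delta+2y'^2/\delta\big).$$

The bound on $\Delta$ is (10). ∎

*Proof of Theorem 4.4.* Let $\mathcal L_j=\sum_t\|d_{t+j}-\hat d_{t+j|t}\|^2$, where the sum is over $t$ with $t+j<T$. Since $\|G_j\|=O(\rho^j)$, identity (3) and the Cauchy–Schwarz inequality with weights $\rho^j$ give

$$\mathrm{DR}(\mathrm{PULL}^+)=O\Big(\sum_{j<w}\rho^j\mathcal L_j\Big)+2\Delta^2.\tag{17}$$

Copy $j$ must estimate its $t$-th target $d_{t+j}$ at time $t$. It has then seen exactly its targets with index below $t-j$. This is the information pattern of Algorithm 1 with window $j+1$. Theorem 4.2 with $W=I$ and $D=\bar sL$, followed by the Lipschitz bound on $f$, gives for every $\lambda\in\mathcal I$

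$$\mathcal L_j\le2\alpha(\kappa_0)L^2\Big[\sum_t\|s_{t+j}-\lambda\circ\tilde s_{t+j|t}\|^2+2k(j+1)\bar s^2\Big].$$

Multiply by $\rho^j$ and sum over $j$. Choose each $\lambda(i)\in\{0,1\}$ to minimize the contribution of coordinate $i$. This yields

$$\sum_{j<w}\rho^j\mathcal L_j=O\Big(\sum_{i=1}^k\min\Big\{\bar\varepsilon(i),\ \frac{\sum_ts_t(i)^2}{1-\rho}\Big\}+k\bar s^2\Big).$$

Since $f(0)=0$, (10) gives $\sum_ts_t(i)^2\le\kappa_0^2\|d\|^2/L^2=O(J^\star)$. For $x\ge0$ and $c>0$,

$$\min\{x,cJ^\star\}\le(1+c)\frac{xJ^\star}{J^\star+x}.$$

Substitute these bounds and (10) into (17), and divide by $J^\star$. ∎
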